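# Beyond One Attention Layer: The Quantum Complexity of Generating Text from a Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing quantum algorithms for attention approximate one layer. A language model, however, is used to sample a long text, and attention errors accumulate along that text. We study the quantum cost of the sampling task itself.

Consider a causal softmax transformer with context length $n$ and depth $2\le L\le\log n$. Suppose that its width, vocabulary size, weights, Lipschitz constants and end-to-end sensitivity to attention errors are polylogarithmic in $n$. We assume no sparsity. We show that a quantum computer with QRAM can sample $\Theta(n)$ tokens, within total variation distance $1/\mathrm{poly}(n)$ of the model's own distribution, in expected time
$$\widetilde O\big(n^{3/2}\cdot\min\{(\log n)^{O(L)},\ n^{1/4}\}\big).$$

When attention masks are part of the input, we prove an unconditional lower bound of the same form, and an $\Omega(n^2)$ classical lower bound. The quantum exponent is then exactly $3/2$ for $L=o(\log n/\log\log n)$, and exactly $7/4$ for $L\ge 2+\log n/\log\log n$. Without masks, the classical exponent is $2$ under SETH, and the exponent $7/4$ is optimal at depth $O(\log n)$ under a counting version of quantum SETH.

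## 1 Introduction

Transformers [VSP+17] generate text one token at a time, and each new token attends to all earlier ones. Producing $n$ tokens therefore takes about $n^2$ operations.

Guo, Song, Yang and Zhang [GSYZ23] proposed using Grover's search to reduce this cost. They assume that each row of the score matrix has at most $k$ large entries and that all other entries are close to zero. They then approximate one attention layer in time $\widetilde O(n^{3/2}k^{1/2}d)$, where $d$ is the width. Their stated goal is faster inference in language models, which raises the following question.

> *How fast can a quantum computer produce the text that a given transformer would have produced?*

An algorithm for one layer does not settle this. Errors in stored hidden states affect all later tokens, so a small error per token can change the law of a long text completely. The obvious remedy is to compute attention to error $1/n$, but in general this costs $\Omega(n^2)$ even quantumly (Remark 7.2). We show that sampling the text is nevertheless subquadratic, and that its exponent depends on the depth.

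We begin with the model.

**Definition 1.1 (Transformer).** A transformer has context length $n$, depth $L$, width $d\ge2$, $H\le d$ heads, and a vocabulary $\Sigma$ with $|\Sigma|\le d$. On tokens $x_1,x_2,\dots$ it sets $h_i^0=E(x_i,i)\in[-1,1]^d$. For $\ell\in[L]$, $a\in[H]$ and $j\le i$, it computes
$$s_{ij}^{\ell,a}=(h_i^{\ell-1})^\top W^{\ell,a}h_j^{\ell-1},\qquad p_{ij}^{\ell,a}=\frac{M_{ij}^{\ell,a}\exp(s_{ij}^{\ell,a})}{\sum_{j'\le i}M_{ij'}^{\ell,a}\exp(s_{ij'}^{\ell,a})},$$
$$o_i^{\ell,a}=\sum_{j\le i}p_{ij}^{\ell,a}h_j^{\ell-1},\qquad h_i^\ell=F^\ell(h_i^{\ell-1},o_i^{\ell,1},\dots,o_i^{\ell,H}).$$
The token $x_{i+1}$ is drawn from $\mathrm{softmax}(z_i)$, where $z_i=Uh_i^L$ are the *logits*.

Each block $F^\ell:[-1,1]^{d(H+1)}\to[-1,1]^d$ is computable in time $\mathrm{poly}(d)$. The masks satisfy $M_{ij}^{\ell,a}\in\{0,1\}$ and $M_{ii}^{\ell,a}=1$. The transformer is *unmasked* if all mask entries equal $1$.

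The matrix $W^{\ell,a}$ combines the query and key maps. The block $F^\ell$ contains the value maps, the residual connection, the normalization and the feed-forward network. Bounded activations can be rescaled to $[-1,1]$, and a larger vocabulary can be handled by padding the width.

In the *generation problem* we are given a transformer and a prompt of $n-m\ge1$ tokens. Let $P$ be the law of the next $m$ tokens. The goal is to output a sample whose law is within total variation distance $\gamma\in(0,1/2)$ of $P$.

**Definition 1.2 (Sensitivity and boundedness).** In an *$\epsilon$-perturbed run*, each $o_i^{\ell,a}$ is replaced by a point of $[-1,1]^d$ within $\ell_\infty$-distance $\epsilon$ of what the head returns on its already perturbed inputs. Let $\Lambda,\lambda\ge1$.

- The transformer has *sensitivity $\Lambda$* if, for every token sequence and every $\epsilon\le1/\Lambda$, each $\epsilon$-perturbed run changes each logit by at most $\Lambda\epsilon$.
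- It is *$\lambda$-bounded* if the entries of $U$ and of all $W^{\ell,a}$ lie in $[-\lambda,\lambda]$, and each $F^\ell$ is $\lambda$-Lipschitz in $\ell_\infty$.

Sensitivity is measured end to end, so it can be much smaller than the product of the layers' Lipschitz constants. Neither condition restricts the attention pattern.

### 1.1 Our Results

The algorithms use QRAM unless stated otherwise, and are told $\Lambda$ or $\lambda$. The notation $\widetilde O$ hides factors $\mathrm{poly}(d,\log(nL\Lambda/\gamma))$. In particular, the dependence on $1/\gamma$ is polylogarithmic.

**Theorem 1.3 (Any depth).** If the transformer has sensitivity $\Lambda$, then a quantum algorithm solves the generation problem in expected time
$$\widetilde O\big(L\cdot n^{3/2}\,m^{1/4}\,\Lambda^{1/2}\big).$$

For unmasked transformers, QRAM can be avoided at an additional cost of $\widetilde O(Lnm)$ (Corollary 5.1). For shallow models, the factor $m^{1/4}$ can be removed.

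**Theorem 1.4 (Small depth).** If the transformer is $\lambda$-bounded, then a quantum algorithm solves the generation problem online, one token at a time. Each prompt token and each generated token takes expected time
$$\sqrt n\cdot\big(\lambda dL\log(n/\gamma)\big)^{O(L)}.$$

Both the factor $m^{1/4}$ and the exponential dependence on depth are necessary.

**Theorem 1.5 (Unconditional lower bounds, with masks).** Let $n$ be large and $\gamma=1/10$. The following bounds hold for the worst-case expected number of queries to the masks.

- **Part 1.** Let $m\le n/2$ and $\Lambda\ge\log^3n$. On transformers with sensitivity $\Lambda$, $L=O(\log n)$ and $d=O(\log^2n)$, quantum algorithms need
$$\Omega\big(\min\{n^2,\ n^{3/2}m^{1/4}\Lambda^{1/2}/\log n\}\big).$$
- **Part 2.** Let $m=\lfloor n/2\rfloor$ and $2\le L\le\log n$. On transformers of depth $L$ with $d,\lambda,\Lambda=O(\log^3n)$, quantum algorithms need
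$$\Omega\big(n^{3/2}\min\{(\log n)^{L-2},\,n\}^{1/4}\big).$$
- **Part 3.** In the setting of Part 2 with $L=2$, classical randomized algorithms need $\Omega(n^2)$.

Thus, when masks are allowed, $d,\lambda,\Lambda\le\log^Cn$ for a constant $C\ge4$, $m=\lfloor n/2\rfloor$, and $1/\mathrm{poly}(n)\le\gamma\le1/10$, the exponents of $n$ are as follows.

| Depth ($2\le L\le\log n$) | Classical | Quantum |
|---|---|---|
| $L=o(\log n/\log\log n)$ | $2$ | $3/2$ |
| $L\ge2+\log n/\log\log n$ | $2$ | $7/4$ |

An unmasked transformer has a description of near-linear size, so for it we give conditional bounds.

**Theorem 1.6 (Conditional lower bounds, without masks).** Let $\gamma=1/10$ and let $\epsilon>0$ be a constant. For unmasked transformers:

- **Part 1.** Under SETH for randomized algorithms, no classical algorithm solves the generation problem in expected time $n^{2-\epsilon}\mathrm{poly}(d,\lambda,\Lambda)$, even for $L=2$.
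- **Part 2.** Under Hypothesis 7.3, a counting version of quantum SETH, no quantum algorithm solves it in expected time $n^{7/4-\epsilon}\mathrm{poly}(d,\lambda,\Lambda)$, even for $L=O(\log n)$.

**Proof ideas.** To decide whether a uniform random number lies below some probability, we need that probability to precision $\delta$ only with probability $O(\delta)$. High precision is therefore almost free in expectation, provided that it costs at most $1/\delta$. We obtain such a rate in two ways.

At any depth, we draft the whole text with attention error about $1/(\Lambda\sqrt m)$. The log-likelihood ratio between the draft and the model behaves like a random walk, and it stays bounded. We remove the remaining error by rejection sampling, and estimate this ratio only as precisely as the decision requires.

At small depth, we keep a coarse cache and use it only to *propose* keys. Importance weights turn an exact hidden state into a nested expectation over these proposals. Quantum multilevel estimation evaluates it at cost about $\sqrt n/\delta$, so the errors of the cache never enter the text.

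For the lower bounds, the first layer produces signals of size about $1/\sqrt m$, each of which is expensive to resolve. Later layers combine them with max and min gates, which do not amplify errors. The $m$ generated tokens then reveal the result.

## 2 Related Work

**Attention computation.** Attention is quadratically hard under SETH for large enough scores [KWH23, AS23], even for very weak approximation guarantees [HAP+26]. The first layer of our lower-bound construction uses the standard encoding of orthogonal vectors found in this literature.

**Quantum algorithms for attention.** Besides [GSYZ23], Guo et al. [GYC+24] implement transformer layers with block encodings, and Song et al. [SXZ+26] give a data structure for approximating rows of attention. The strongest result we know for arbitrary inputs is by Li [Li26]. It approximates the forward and backward pass of one head with $\widetilde O(n^{3/2})$ work for fixed tolerances, without QRAM or sparsity. Its sample budget per row grows as $\epsilon^{-2}$, which reaches $n$ at $\epsilon=n^{-1/2}$. To our knowledge, none of these works bounds the error in the law of a generated text.

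**Quantum estimation.** Our subroutine for one row follows directly from the summation algorithm of van Apeldoorn, Gribling and Nieuwboer [AGN24]. Together with Pinsker's inequality, it would give Theorem 1.3 with an extra factor $\gamma^{-1/2}$. Multilevel Monte Carlo is due to Giles [Gil08]. Near-linear dependence on the inverse error for quantum estimation of nested expectations is due to Blanchet, Hamoudi, Szegedy and Wang [BHSW25], and for repeated nesting to Sun, Wang and Blanchet [SWB26]. Lemma 6.1 adapts their method to attention and tracks the dependence on depth.

**Sampling from approximations.** Correcting a sequential sampler by rejection goes back to Jerrum, Valiant and Vazirani [JVV86]. Comparing a random number with successively better approximations is the series method [Dev86, LKPR11]. Speculative decoding [LKM23] also corrects a draft, but it evaluates the target model exactly and so remains quadratic.

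**Roadmap.** Section 3 fixes notation and quantum tools. Section 4 collects the error estimates. Sections 5 and 6 prove Theorems 1.3 and 1.4. Section 7 proves the lower bounds, and Section 8 concludes.

## 3 Preliminary

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$. The logarithm $\log$ has base $2$, and $\ln$ is natural. Distances between vectors are in $\ell_\infty$ unless stated otherwise. The map $\mathrm{clip}_b$ is the projection onto $[-b,b]$.

The input, including the table $E$ and the masks, lies in a classical memory. The algorithm may write to this memory classically and read it in superposition (QRAM). We count memory accesses and arithmetic operations, including $\exp$, $\ln$ and drawing a uniform number, at unit cost. We do not track rounding. In subroutines, $\widetilde O$ also hides polylogarithmic factors in the inverse accuracy and the inverse failure probability.

### 3.2 Grover's Search and Amplitude Estimation

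**Theorem 3.1.** Suppose that a list of $n$ items is given by an oracle, and let $\beta>0$. Parts 1–3 fail with probability at most $\beta$, and use no QRAM beyond the oracle.

- **Part 1** [Gro96, AGN24]. If at most $k$ items are marked, all of them can be found in time $\widetilde O(\sqrt{nk})$.
- **Part 2** [DH96]. A maximum can be found in time $\widetilde O(\sqrt n)$.
- **Part 3** [AGN24, Theorem 1.2]. The sum of $n$ numbers in $[0,1]$ can be estimated within a factor $1\pm\epsilon$ in time $\widetilde O(\sqrt{n/\epsilon})$.
- **Part 4** (Part 2 and amplitude amplification [BHMT02]). Given nonnegative weights $w_j$, not all zero, a circuit of size $\widetilde O(\sqrt n)$ outputs an index whose law is within total variation distance $\beta$ of $w_j/\sum_{j'}w_{j'}$.

**Theorem 3.2** [BHMT02, Mon15]. Suppose that a quantum circuit of size $S$ outputs a random number in $[-b,b]$. Then a circuit of size $\widetilde O(S(1+b/\eta))$ estimates its mean within $\eta$, with failure probability at most $\beta$.

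When circuits are nested, their measurements are deferred.

## 4 Perturbation Error

This section states the error estimates that both algorithms use. The proofs are in Appendix A.

**Lemma 4.1 (One row).** Given stored states of layer $\ell-1$ and $\epsilon\in(0,1]$, one attention output on these states can be estimated within $\epsilon$ by a point of $[-1,1]^d$. This takes time $\widetilde O(\sqrt{n/\epsilon})$ and fails with probability at most $\beta$.

A *pass at accuracy $\epsilon$* reads tokens from left to right, computes every attention output by Lemma 4.1, and stores the resulting states. It takes time $\widetilde O(L\sqrt{n/\epsilon})$ per token. If no call fails, it is an $\epsilon$-perturbed run.

**Lemma 4.2 (Softmax).** If two score vectors are within distance $t$, then their softmax distributions are within $2t$ in $\ell_1$, and their log-probabilities differ by at most $2t$.

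**Lemma 4.3 (Likelihood of a text).** Let $\theta,\beta\in(0,1/2]$. Let $P',P''$ be laws on $\Sigma^m$ whose next-token log-probabilities differ, at every prefix, by at most
$$\alpha=\frac{\theta}{2\sqrt{m\ln(2/\beta)}}.$$
Then $\Pr_{x\sim P'}[\,|\ln(P''(x)/P'(x))|>\theta\,]\le\beta$.

**Lemma 4.4 (Propagation).** Suppose that the transformer is $\lambda$-bounded, and let $K=9\lambda d^2$. In an $\epsilon$-perturbed run with $\epsilon\le(\lambda K)^{-L}$, every score is within $1$ of its true value.

## 5 Quantum Generation at Any Depth

Set
$$R=\lceil\log(1/\gamma)\rceil+5,\qquad \beta=\frac{2^{-R}}{2R+2},\qquad \theta_r=2^{-r-1},\qquad \epsilon_r=\frac{\theta_r}{4\Lambda\sqrt{m\ln(2/\beta)}}.$$
Each call to Lemma 4.1 is run with failure probability $\beta/((R+1)nLH)$.

**Algorithm 1.** Repeat the following *trial*, with fresh randomness, until it accepts.

1. Run a pass at accuracy $\epsilon_0$ on the prompt. Continue the pass, drawing $m$ tokens from its logits. Call the resulting text $x$, and let $P_0(x)$ be the product of the probabilities used.
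2. Draw $u$ uniformly from $(0,1)$.
3. For $r=1,\dots,R$:
   - Run a new pass at accuracy $\epsilon_r$ on the prompt followed by $x$. Let $P_r(x)$ be the product of the probabilities that it assigns to the tokens of $x$.
   - Put $g_r=\ln\big(P_r(x)/(2P_0(x))\big)$.
   - If $|\ln u-g_r|>\theta_r$ or $r=R$, end the trial. Accept and output $x$ if $\ln u\le g_r$, and reject otherwise.

**Proof of Theorem 1.3.** We first analyze one trial.

*Step 1: the passes define laws.* Replace each call to Lemma 4.1 by the same call conditioned on success. The real trial and this idealized trial can be coupled to agree except with probability $\beta$.

An idealized pass is a randomized procedure with classical inputs and outputs, which reads tokens one at a time. Fix the randomness of all $R+1$ passes in advance. Pass $r$ is then a deterministic map from prefixes to logits, so it defines a law $P_r$ on $\Sigma^m$. Step 1 of the algorithm draws $x\sim P_0$, and Step 3 evaluates $P_r(x)$.

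By the sensitivity bound and Lemma 4.2, the next-token log-probabilities of $P_r$ and $P$ differ by at most $2\Lambda\epsilon_r$. Hence Lemma 4.3 applies with $\theta=\theta_r$. The set
$$\mathcal B_r=\{x:|\ln(P_r(x)/P(x))|>\theta_r\}$$
therefore has measure at most $\beta$ under both $P_r$ and $P$.

Outside $\mathcal B_0$ we have $P_0\le2P$. It follows that
$$P_0\Big(\bigcup_{r=0}^R\mathcal B_r\Big)\le\beta+2\sum_{r=1}^RP(\mathcal B_r)\le(2R+1)\beta.$$
Call the trial *bad* if the coupling fails or $x$ lies in some $\mathcal B_r$. This has probability at most $(2R+2)\beta=2^{-R}$.

*Step 2: correctness.* Let $g=\ln(P(x)/(2P_0(x)))$, and consider the reference rule that accepts exactly when $\ln u\le g$. This rule accepts and outputs $x$ with probability $\min\{P_0(x),P(x)/2\}$. That quantity equals $P(x)/2$ outside $\mathcal B_0$, so the reference measure is within $\beta/2$ of $P/2$ in $\ell_1$.

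In a trial that is not bad, $|g_r-g|\le\theta_r$ for all $r$. The algorithm then agrees with the reference rule unless $|\ln u-g|\le\theta_R$. The variable $\ln u$ is independent of $g$ and has density at most $1$, so this event has probability at most $2\theta_R=2^{-R}$.

Let $\nu(x)$ be the probability that the real trial accepts and outputs $x$. Averaging over the randomness fixed above gives
$$\|\nu-P/2\|_1\le2\,(2^{-R}+2^{-R})+\beta/2\le5\gamma/32.$$
In particular, a trial accepts with probability $\|\nu\|_1\ge1/3$. The output law $\nu/\|\nu\|_1$ is within total variation distance $2\|\nu-P/2\|_1\le\gamma$ of $P$.

*Step 3: running time.* Pass $r$ costs at most $2^{r/2}T$, where $T=\widetilde O(Ln^{3/2}m^{1/4}\Lambda^{1/2})$. For $1\le r<R$, pass $r+1$ is run only if the trial is bad or $|\ln u-g|\le2\theta_r$. This has probability at most $2^{-R}+4\theta_r\le3\cdot2^{-r}$.

The expected cost of a trial is therefore at most
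$$T\Big(1+\sqrt2+\sum_{r\ge1}3\cdot2^{-r}\,2^{(r+1)/2}\Big)=O(T).$$
The trials are independent, and their expected number is at most $3$. Wald's identity completes the proof. ∎

**Corollary 5.1 (No QRAM).** For an unmasked transformer with sensitivity $\Lambda$, the generation problem can be solved without QRAM. The expected number of quantum gates and classical operations is
$$\widetilde O\big(L(n^{3/2}m^{1/4}\Lambda^{1/2}+nm)\big).$$

*Proof.* In each pass, process the prompt layer by layer. The calls to Lemma 4.1 for one head all read the same table of at most $n$ states. Run these calls in lockstep. Each round of at most $n$ lookups can be served by one sorting circuit with $\widetilde O(n)$ gates [BBG+13]; see also [Li26, Lemma 4.1].

At the $m$ generated positions, evaluate attention classically on the stored states. The pass is still a perturbed run whose logits depend only on the prefix. The proof above applies with $T$ increased by $\widetilde O(Lnm)$. ∎

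For $m\le n^{2/3}$, this matches the bound of Theorem 1.3.

## 6 Quantum Generation at Small Depth

In this section the transformer is $\lambda$-bounded. Put $K=9\lambda d^2$ and $\zeta=66\lambda K$.

We maintain one pass at accuracy $(\lambda K)^{-L}$, which we call the *cache*. It is *valid* if none of its calls has failed. By Lemma 4.4, the scores $\widetilde s_{ij}$ computed from a valid cache satisfy $|\widetilde s_{ij}-s_{ij}|\le1$.

### 6.1 Refining a Hidden State

**Lemma 6.1.** Let $\beta\in(0,1/6]$, and suppose that a valid cache of the first $t$ tokens is stored. There is $B=\mathrm{poly}(\lambda,d,\log(n/\beta))$ with the following property. For every $0\le\ell\le L$ and every $\epsilon\in[\zeta^\ell\sqrt\beta,\,1]$, there is a circuit $\mathrm{Refine}(\ell,\epsilon)$ such that:

- **Part 1.** On input $i\le t$, it outputs a point of $[-1,1]^d$. With probability at least $1-\beta$, this point is within $\epsilon$ of the true state $h_i^\ell$.
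- **Part 2.** Its size is at most $B^{\ell+1}\sqrt n/\epsilon$.

*Proof.* We use induction on $\ell$. For $\ell=0$, the circuit is a table lookup. Now let $\ell\ge1$, fix a head, and write $h_j=h_j^{\ell-1}$.

*Step 1: attention as a ratio of expectations.* Let $\widetilde p_j\propto M_{ij}\exp(\widetilde s_{ij})$, for $j\le i$, be the cached attention distribution. For $y,y'\in[-1,1]^d$ and $c\in\{0,\dots,d\}$, define
$$f_{j,c}(y,y')=\exp\big(\mathrm{clip}_1(y^\top Wy'-\widetilde s_{ij})\big)\cdot y'_c,\qquad\text{where }y'_0:=1.$$
This function is bounded by $e$ in absolute value. Its Lipschitz constant is at most $e(2\lambda d^2+1)\le K$.

At the true states the clipping is inactive. Hence the numbers $G_c=\mathbb E_{j\sim\widetilde p}\,f_{j,c}(h_i,h_j)$ satisfy
$$G_0\ge1/e,\qquad (o_i)_c=G_c/G_0\quad\text{for }c\in[d].$$

Put $\eta=\epsilon/(11\lambda)$. Suppose that estimates $\widehat G_c$ are all within $\eta$ of $G_c$. Then
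$$\big|\widehat G_c/\widehat G_0-(o_i)_c\big|\le\frac{2\eta}{1/e-\eta}\le\frac{\epsilon}{\lambda}.$$
It remains to estimate each $G_c$ within $\eta$.

*Step 2: a telescoping sum.* Let $R=\lceil\log(3K/\eta)\rceil$. Then
$$K2^{-R}\le\eta/3,\qquad 2^{-R}\ge\epsilon/\zeta\ge\zeta^{\ell-1}\sqrt\beta.$$
So the circuits $\mathrm{Refine}(\ell-1,2^{-r})$ exist for $0\le r\le R$, and $\beta\le4^{-R}$.

Draw $j\le i$ using Part 4 of Theorem 3.1, with law within total variation distance $\beta$ of $\widetilde p$. Let $Y_r$ be $f_{j,c}$ evaluated at the outputs of $\mathrm{Refine}(\ell-1,2^{-r})$ on $i$ and on $j$. Using the same $j$ in both terms, define
$$X_0=Y_0,\qquad X_r=\mathrm{clip}_{3K2^{-r}}(Y_r-Y_{r-1})\quad(1\le r\le R).$$
Then $|X_r|\le3K2^{-r}$ for every $r\ge0$.

There are three sources of bias in $\sum_r\mathbb EX_r$.

- The clipping in $X_r$ is active only if one of four recursive calls fails. It changes the mean by at most $4\beta\cdot2e\le24\beta$.
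- The mean of $Y_R$ is within $K2^{-R}+12\beta$ of the mean of $f_{j,c}(h_i,h_j)$.
- The error in the law of $j$ contributes at most $6\beta$.

Since $K\ge36$, we have $42R\beta\le42R\,4^{-R}\le K2^{-R}$. Therefore
$$\Big|\sum_{r=0}^R\mathbb EX_r-G_c\Big|\le K2^{-R}+42R\beta\le\frac{2\eta}{3}.$$

By Theorem 3.2, estimate each $\mathbb EX_r$ within $\eta/(3(R+1))$, with failure probability $\beta/(2H(d+1)(R+1))$. The sum of these estimates is $\widehat G_c$. Failures of recursive calls are already part of the random variables $X_r$, so they need no further union bound.

*Step 3: the new state.* Estimate $h_i^{\ell-1}$ by the coordinatewise median of three calls to $\mathrm{Refine}(\ell-1,\epsilon/\lambda)$. This fails with probability at most $3\beta^2\le\beta/2$.

Apply $F^\ell$ to this estimate and to the ratios $\widehat G_c/\widehat G_0$ of all heads, clipped to $[-1,1]$. With probability at least $1-\beta$, all arguments are within $\epsilon/\lambda$ of their true values. This proves Part 1.

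*Step 4: size.* The circuit for $X_r$ has size $\widetilde O(\sqrt n)+4B^\ell2^r\sqrt n$. Theorem 3.2 multiplies this by $\widetilde O(KR\,2^{-r}/\eta)$, where we use $K2^{-r}/\eta\ge1/6$. The factors $2^r$ and $2^{-r}$ cancel.

There are $H(d+1)(R+1)$ means, and $R\le\log(1/\beta)$. Including Step 3, the total size is at most
$$\mathrm{poly}(\lambda,d,\log(n/\beta))\cdot B^\ell\sqrt n/\epsilon,$$
and this polynomial depends on neither $\ell$ nor $B$. Taking $B$ to be at least this polynomial proves Part 2. ∎

### 6.2 Sampling a Token

Let $R'=\lceil\log(8dn/\gamma)\rceil$, and define $\beta$ by $\zeta^L\sqrt\beta=2^{-R'}/(2\lambda d)$. Run the cache with total failure probability at most $2^{-R'}$. Fix an order on $\Sigma$.

**Algorithm 2.** Add the prompt to the cache. To generate the token after position $i$:

1. Draw $u$ uniformly from $(0,1)$.
2. For $r=1,\dots,R'$:
   - Run $\mathrm{Refine}(L,2^{-r}/(2\lambda d))$ on $i$. From its output, compute the logits and the cumulative sums of their softmax.
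   - If $u$ is farther than $2^{-r}$ from all these sums, or if $r=R'$, output the token whose interval contains $u$ and leave the loop.
3. Add the new token to the cache.

**Proof of Theorem 1.4.** Compare the algorithm with the exact sampler that uses the same numbers $u$ and the true cumulative sums.

Suppose that the cache is valid and that round $r$ succeeds. Its logits are then within $2^{-r}/2$ of the true logits. By Lemma 4.2, its cumulative sums are within $2^{-r}$ of the true sums. So if all rounds succeed, the two samplers choose the same token unless $u$ is within $2^{-R'}$ of a true cumulative sum. This event has probability at most $2d\,2^{-R'}$.

Some round for a given token fails with probability at most $R'\beta\le2^{-R'}$. Adding the failure probability of the cache, the two texts differ with probability at most
$$2^{-R'}+m\cdot3d\,2^{-R'}\le\gamma.$$

Round $r+1$ is reached only if a failure has occurred or $u$ is within $2\cdot2^{-r}$ of a true cumulative sum. This has probability at most $6d\,2^{-r}$. Round $r$ costs $O(\lambda d\,2^rB^{L+1}\sqrt n)$. The expected cost of sampling one token is therefore $O(\lambda d^2R'B^{L+1}\sqrt n)$.

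Adding a token to the cache costs $\widetilde O(L(\lambda K)^{L/2}\sqrt n)$. Finally, $\log(1/\beta)=O(L\log(\lambda d)+\log(n/\gamma))$, so $B=\mathrm{poly}(\lambda,d,L,\log(n/\gamma))$. The theorem follows. ∎

## 7 Lower Bounds

All our lower bounds come from one construction, which is given in Appendix B.

**Lemma 7.1 (Counting with a transformer).** Let $A\in\{0,1\}^{N\times N}$ have row sums $c_1,\dots,c_N$. Suppose that the following conditions hold.

- $N$, $g\le N$ and $H\ge2$ are powers of two, and the rows are split into $N/g$ consecutive groups of size $g$.
- $k\in[N]$, $q\ge2$ and $\mu\ge1$ are integers, and $b\in\mathbb Z_q$.
- $m\ge\mu N/g$, $n\ge m+2N+1$, and $n$ is sufficiently large.
- $2+\log_Hg\le L\le n$.

Put $\kappa=36k\ln n/\sqrt\mu$. Then there is a transformer of depth $L$ with $H$ heads and $\Sigma=\{0,1\}$ such that:

- **Part 1.** With probability at least $1-n^{-2}$, the $m$ generated tokens reveal, for every group $G$, whether $\sum_{s\in G}\min\{c_s,k\}\equiv b\pmod q$.
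- **Part 2.** It has sensitivity $\max\{1,\kappa(L+7)\}$ and is $O(\kappa+\log n)$-bounded.
- **Part 3.** Its width is $O(q+LH\log n)$, and it depends on $A$ only through a submatrix of one mask.
- **Part 4.** Suppose instead that we are given vectors $\mathbf u_s,\mathbf w_t\in\{0,1\}^D$ with $A_{st}=1$ exactly when $\langle\mathbf u_s,\mathbf w_t\rangle=0$. Then the transformer can be taken unmasked, with width $O(D+q+LH\log n)$. It can be constructed in time $n\cdot\mathrm{poly}(d)$.

In the reductions below, we stop the sampler after ten times its expected cost. With $\gamma=1/10$, the information in Part 1 is then recovered with probability greater than $2/3$.

### 7.1 Unconditional Lower Bounds

We use the adversary bound of Ambainis [Amb02] in the following form. Let $X$ and $Y$ be disjoint sets of bit strings. Suppose that each string in $X$ has at least $m_1$ Hamming neighbors in $Y$, and each string in $Y$ has at least $m_2$ Hamming neighbors in $X$. Then distinguishing $X$ from $Y$ with bounded error takes $\Omega(\sqrt{m_1m_2})$ quantum queries.

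**Proof of Theorem 1.5.** Let $N$ be the largest power of two with $N\le n/5$, and take $q=2$.

For $1\le k\le N/2$, consider matrices whose row sums all lie in $\{k-1,k\}$. Let $X$ consist of those with exactly $N/2$ rows of sum $k$. Let $Y$ consist of those with exactly $N/2+1$ such rows. Each matrix in $X$ has $(N/2)(N-k+1)$ neighbors in $Y$, and each matrix in $Y$ has $(N/2+1)k$ neighbors in $X$.

The parity of the total number of ones distinguishes $X$ from $Y$. Computing this parity therefore takes
$$\Omega(N^{3/2}\sqrt k)\tag{1}$$
quantum queries, as in exact counting [NW99]. The parity is determined by the group parities, which Lemma 7.1 reveals. It remains to choose the parameters.

*Proof of Part 1.* Take $H=2$, $g=N$, $L=2+\log N$ and $\mu=m$. For a small constant $c>0$, let
$$k=\min\{N/2,\ \lfloor c\Lambda\sqrt m/\log^2n\rfloor\}.$$
Since $\Lambda\ge\log^3n$, we have $k\ge1$ for large $n$. Also $\kappa(L+7)=O(k\log^2n/\sqrt m)\le\Lambda$. The claim follows from (1).

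*Proof of Part 2.* Take $H$ to be a power of two in $[\log n,2\log n)$. Let $g=\mu=\min\{H^{L-2},N\}$ and $k=\lceil\sqrt g\rceil$. Then $\mu N/g=N\le m$ and $\kappa=O(\log n)$, so $d,\lambda,\Lambda=O(\log^3n)$. By (1), the sampler needs $\Omega(n^{3/2}g^{1/4})$ queries.

*Proof of Part 3.* Let $A$ be arbitrary, and take $L=H=2$ and $g=\mu=k=1$. The text reveals which rows of $A$ are nonzero. In particular it reveals the OR of $N^2$ bits, which takes $\Omega(N^2)$ randomized queries. ∎

**Remark 7.2 (Evaluating is harder than sampling).** Take $k=N/2$ in the proof above. In the first layer of the construction, the two possible row sums give attention outputs that differ by at least $1/(2N)$. An estimate of that layer within $1/n$ therefore determines all row sums. By (1), computing one masked attention layer to error $1/n$ takes $\Omega(n^2)$ quantum queries.

### 7.2 Fine-grained Lower Bounds

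Grover's search lists $h$ satisfying assignments of a formula on $v$ variables in time about $\sqrt{2^vh}$. The following hypothesis says that counting them cannot be much faster when $h=2^{3v/4}$.

**Hypothesis 7.3.** For every $\epsilon>0$ there is $p$ such that the following task has no bounded-error quantum algorithm, with QRAM, running in time $O(2^{(7/8-\epsilon)v})$. The input is a CNF formula with $v$ variables, at most $v^p$ clauses and at most $2^{3v/4}$ satisfying assignments. The task is to count these assignments exactly.

This is the bound predicted by the quantum SETH framework of [BPS21]; compare [CCK+23, Theorem 3.16]. We do not know how to derive it from the basic quantum SETH.

**Proof of Theorem 1.6.**

*Proof of Part 1.* Under SETH, detecting an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^{\log^2N}$ takes time $N^{2-o(1)}$ [Wil05]. Apply Part 4 of Lemma 7.1 with $L=H=q=2$, $g=\mu=k=1$, $m=N$ and $n=3N+1$. Then $d,\lambda,\Lambda$ are polylogarithmic, and the text reveals whether an orthogonal pair exists.

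*Proof of Part 2.* Suppose that such a sampler exists. We may assume $\epsilon\le1/4$, and we put $\delta=\epsilon/8$. Take a formula as in Hypothesis 7.3. We may assume that $v$ is even, by adding a forced variable.

Let $N=2^{v/2}$ and split the variables into two halves. Let $\mathbf u_s$ and $\mathbf w_t$ indicate the clauses that the half-assignments $s$ and $t$ fail to satisfy. The ones of the orthogonality matrix $A$ are exactly the satisfying assignments, so there are at most $N^{3/2}$ of them. Put $k=\lceil N^{1/2+2\delta}\rceil$. Below we suppress factors $\mathrm{poly}(v)$.

We first remove the heavy rows. Estimate every row sum within a factor $1\pm1/3$ by Part 3 of Theorem 3.1, in total time $N^{3/2}$. Call a row *heavy* if its estimate exceeds $2k/3$. Heavy rows have sum greater than $k/2$, and all other rows have sum at most $k$.

There are at most $2N^{1-2\delta}$ heavy rows. By Part 1 of Theorem 3.1, all their ones can be listed in time
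$$O\Big(\sqrt{N^{2-2\delta}\cdot N^{3/2}}\Big)=O(N^{7/4-\delta}).$$
Now make the heavy rows zero. To do so, append a coordinate that equals $1$ in every $\mathbf w_t$ and in every heavy $\mathbf u_s$, and $0$ in the other $\mathbf u_s$.

Apply Lemma 7.1 with $H=2$, $g=N$, $L=2+\log N$, $\mu=m=k^2$ and $n=m+2N+1=O(N^{1+4\delta})$. Do this for every prime $q=O(v)$ and every residue $b$, and repeat each run $O(\log v)$ times to reduce the error. The Chinese remainder theorem then gives the number of remaining ones.

In each run, $d,\lambda,\Lambda=\mathrm{poly}(v)$. Its time is therefore
$$O\big(N^{(1+4\delta)(7/4-\epsilon)}\big)\le O(N^{7/4-\delta}).$$
The total time is $2^{(7/8-\delta/2)v}\,\mathrm{poly}(v)$ for every $p$, which contradicts the hypothesis. ∎

## 8 Conclusion

We have shown that a quantum computer can reproduce the text distribution of a transformer in subquadratic expected time, without any sparsity assumption. It is enough that the width be polylogarithmic and that the model be either shallow and bounded, or of polylogarithmic depth and sensitivity. With masks, the exponent is $3/2$ at small depth and $7/4$ at logarithmic depth. Part 1 of Theorem 1.5 shows that some sensitivity bound is necessary for any speedup.

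These are asymptotic results, and we have not optimized their dependence on $d$. Three questions remain open.

- We do not determine the exact exponent at intermediate depths $L=c\log n/\log\log n$.
- The $7/4$ lower bound uses max and min gates. Deep models with uniformly smooth blocks may be easier.
- Corollary 5.1 gives no speedup when $m=\Theta(n)$, so for that case our algorithms need QRAM.

# Appendix

**Roadmap.** Appendix A proves the lemmas of Section 4. Appendix B constructs the transformer of Lemma 7.1.

## A Omitted Proofs in Section 4

**Proof of Lemma 4.1.** Find the largest score $s^*$ among the allowed keys, using Part 2 of Theorem 3.1. Put $w_j=M_{ij}\exp(s_{ij}-s^*)\in[0,1]$ for $j\le i$. By Part 3 of that theorem, estimate
$$Z=\sum_jw_j\qquad\text{and}\qquad Z_c=\sum_jw_j\,\frac{1+(h_j)_c}{2}\quad(c\in[d])$$
within factors $1\pm\epsilon/8$.

Coordinate $c$ of the attention output is $2Z_c/Z-1$, and $Z_c/Z\in[0,1]$. The estimated ratio has error at most $(1+\epsilon/8)/(1-\epsilon/8)-1\le2\epsilon/7$. So each coordinate has error at most $\epsilon$, and clipping to $[-1,1]$ cannot increase it. We run each of the $d+2$ subroutines with failure probability $\beta/(d+2)$. ∎

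**Proof of Lemma 4.2.** Let $p(\tau)=\mathrm{softmax}(s+\tau\Delta)$, where $\|\Delta\|_\infty\le t$. Then
$$\Big|\frac{d}{d\tau}\ln p_j\Big|=\Big|\Delta_j-\sum_{j'}p_{j'}\Delta_{j'}\Big|\le2t.$$
Consequently $\sum_j|dp_j/d\tau|\le2t$. Integrating over $\tau\in[0,1]$ gives both claims. ∎

**Proof of Lemma 4.3.** For $x\sim P'$, let
$$Y_t=\ln\frac{P''(x_t\mid x_{<t})}{P'(x_t\mid x_{<t})}\in[-\alpha,\alpha].$$
Conditioned on $x_{<t}$, we have $\mathbb E\,e^{Y_t}=1$. Jensen's inequality and Hoeffding's lemma then place the conditional mean of $Y_t$ in $[-\alpha^2/2,\,0]$.

Put $b=\ln(2/\beta)\ge1$. By the Azuma–Hoeffding inequality, with probability at least $1-\beta$,
$$\Big|\sum_tY_t\Big|\le\frac{m\alpha^2}{2}+\alpha\sqrt{2mb}=\frac{\theta^2}{8b}+\frac{\theta}{\sqrt2}\le\theta.\qquad∎$$

**Proof of Lemma 4.4.** Suppose that all states of one layer have error at most $t$. Then the scores of the next layer have error at most $2\lambda d^2t$. By Lemma 4.2, the perturbed attention outputs have error at most $(4\lambda d^2+1)t+\epsilon$. The next states therefore have error at most $\lambda K\max\{t,\epsilon\}$.

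By induction, the states of layer $\ell$ have error at most $(\lambda K)^\ell\epsilon$. Scores use only layers $\ell\le L-1$, so their error is at most $2\lambda d^2/(\lambda K)\le1$. ∎

## B Proof of Lemma 7.1

Put $\sigma=6\ln n$ and $\xi=n^{-5}$. Position $1$ is the *sink*. The next $N$ positions are *keys*, and the $N$ positions after them are *rows*. All of these lie in the prompt, whose tokens are irrelevant.

A state has a *static part* and a *signal* $y\in[-1,1]^q$. The static part depends only on the position, and every block copies it. It contains:

- the constant $1$, and flags for "sink", "key" and "neither";
- in the unmasked case, $\mathbf u_s$ at row $s$ and $\mathbf w_t$ at key $t$, in separate coordinates that are zero elsewhere;
- the position codes introduced below.

Scores read only the static part. The *code* of an integer $w$ is the signal with $1/k$ in coordinate $w\bmod q$ and $-1/k$ in all other coordinates.

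**The first layer counts.** One head gives score $\ln k$ to the sink, and score $-\sigma$ to positions that are neither the sink nor a key. In the masked case, keys get score $0$, and the mask between rows and keys is $A$. In the unmasked case, row $s$ gives key $t$ the score $-\sigma\langle\mathbf u_s,\mathbf w_t\rangle$. These scores are bilinear in the static parts.

Let $\theta$ be the "key" coordinate of this head's output at row $s$. Then
$$\theta=\frac{c_s+\xi'}{c_s+k+\xi''}\qquad\text{with }0\le\xi'\le\xi''\le ne^{-\sigma}=\xi.$$
Hence $\theta$ is within $\xi$ of $c_s/(c_s+k)$.

The block $F^1$ clips $\theta$ to $[0,1/2]$, computes $w=k\theta/(1-\theta)$, and sets
$$y_r=\frac1k\max\{-1,\ 1-2\,\mathrm{dist}(w,\ r+q\mathbb Z)\}\qquad(r\in\mathbb Z_q).$$
This map is $8$-Lipschitz in $\theta$, because $dw/d\theta\le4k$. It sends $c_s/(c_s+k)$ to the code of $\min\{c_s,k\}$. So the signal at row $s$ is within $8\xi$ of that code.

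**A head can fetch a position.** Let $\pi(i)\le i$ be any fixed map. Store the $\pm1$ binary expansions $\mathrm{bin}(i)$ and $\mathrm{bin}(\pi(i))$ in the static part. Use the score $\sigma\langle\mathrm{bin}(\pi(i)),\mathrm{bin}(j)\rangle$. Position $\pi(i)$ then beats every other position by at least $2\sigma$. The head returns the state at $\pi(i)$ with error at most $2ne^{-2\sigma}\le\xi$.

**The middle layers add.** Define
$$(y\star y')_r=\max_{r'\in\mathbb Z_q}\min\{y_{r'},\ y'_{r-r'}\}.$$
This operation maps the codes of $w$ and $w'$ to the code of $w+w'$. It uses only max and min, so every iterated $\star$-product is $1$-Lipschitz in all its arguments jointly.

Write $g=g_1\cdots g_{L-2}$, where each $g_\ell\le H$ is a power of two, possibly $1$. In layer $\ell+1$, position $i$ uses $g_\ell$ heads to fetch the signals at positions
$$\max\{1,\ i-a\,g_1\cdots g_{\ell-1}\},\qquad 0\le a<g_\ell.$$
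Its new signal is their $\star$-product. After layer $L-1$, the last row of each group $G$ holds the code of $\sum_{s\in G}\min\{c_s,k\}$, with error at most $(L+6)\xi$.

**The last layer reports.** For $\tau\le\mu N/g$, consider the position whose logits produce the $\tau$-th new token. It fetches the signal from the last row of group $\lceil\tau/\mu\rceil$. The logit of token $1$ is $\kappa y_b$, and the logit of token $0$ is zero.

Since $(L+7)\xi\le1/(2k)$, the logit of token $1$ has absolute value at least
$$\alpha=\frac{\kappa}{2k}=\frac{18\ln n}{\sqrt\mu}.$$
It is positive exactly when the group sum is congruent to $b$.

The embedding ignores the tokens, so the new tokens are independent. By the Chernoff bound, the majority of a group's $\mu$ tokens is wrong or tied with probability at most $\cosh(\alpha/2)^{-\mu}$. Since $\ln\cosh x\ge\min\{x,x^2\}/3$ for $x\ge0$, this is at most $n^{-3}$. A union bound over the groups proves Part 1.

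**Parameters.** A perturbation of the attention outputs never reaches the static part, so it never changes a score. In an $\epsilon$-perturbed run, the first layer changes the signals by at most $8\epsilon$. Each later layer averages signals, adds an error of at most $\epsilon$, and applies a $1$-Lipschitz map. The logits therefore change by at most $\kappa(L+7)\epsilon$.

All score weights are at most $\sigma$ in absolute value, all blocks are $8$-Lipschitz, and the only nonzero output weight is $\kappa$. This proves Part 2.

The static part holds at most $LH+1$ position codes, a constant number of flags, and, in the unmasked case, two vectors of length $D$. The matrix $A$ enters only through the first mask or through these vectors. This proves Parts 3 and 4. ∎
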